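\documentclass[11pt]{amsart}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Cumulative buffer contents by induction]
{The geometric law of cumulative buffer contents: a proof by induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper considers Abramov's queueing system with $\ell$ priority
buffers and autonomous service. The input is a renewal process of
unit-length messages with independently assigned classes, and up to
$C$ messages depart at each point of a Poisson process. Abramov's
main result states that, for infinite buffers and load less than
one, the total content of the first $k$ buffers seen by their
arrivals has a geometric limiting distribution. We prove this by one
induction on tail probabilities, without any ergodic or limit
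theorem. The same inequality gives the uniqueness of the root of the
characteristic equation and a geometric bound for the error. The
induction also applies to the $GI/M^C/1/N$ queue with load less than
one, and leads to a corrected form of Abramov's asymptotic formula
for its loss probability.
\end{abstract}
\maketitle

\section{Introduction}\label{sec1}

\subsection{Approach}\label{sec1.1}
In a study of the effective bandwidth problem, Abramov \cite{Ab08}
observed that the first $k$ buffers of a priority system with
autonomous service behave together as one queue. For renewal input
and exponential service this is the $GI/M^C/1$ queue, with service
batches of size $C$. The main result of that paper
\cite[Section 5.1, Theorem 5.1]{Ab08} is the geometric limiting
distribution of the cumulative contents. The argument given there
starts from the geometric form, finds the parameter by counting level
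crossings in a busy period, and refers to the literature for the root
of the resulting equation.

For a single queue the geometric law is classical. See Kendall
\cite{Ke53} for $C=1$, Bhat \cite{Bh64} and Economou and Fakinos
\cite{EF03} for bulk queues, and Asmussen \cite{As03} and Adan, Boxma
and Perry \cite{ABP05} for further derivations. The shortest proofs
known to us are of three kinds. One can check the balance equations,
irreducibility and aperiodicity, and invoke the convergence theorem
for Markov chains \cite{Ke53}. One can reverse time as in Lindley
\cite{Li52}, and find the law of the maximum of a random walk from
the law of large numbers and the strong Markov property. Or one can
couple the queue with a stationary copy in the manner of Loynes
\cite{Lo62}, and use the law of large numbers to show that the two
meet. Each of these proofs combines a calculation with a limit
theorem.

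The proof below differs from them in the following respects.

\smallskip
1. Only the calculation remains. The identity
$\mathbb{E}z^{m-1+V}=z^{m-1}\mathbb{E}z^V$ is used at one value of
$z$ to show that a geometric tail is preserved by a step of the
queue, and at a larger value to show that the error shrinks.

\smallskip
2. The existence of the limit, its form, the uniqueness of the root
and a rate of convergence all come from one inequality,
\eqref{bound} below.

\smallskip
Exponential estimates of this type are not new. Kingman \cite{Ki70}
bounded waiting time tails by induction on Lindley's recursion.
Contraction of the corresponding operator is used in risk theory by
Gordienko and V\'azquez-Ortega \cite{GV16} and, with exponential
weights, by Gajek and Rud\'z \cite{GR18}. The rate of convergence
that we obtain is known from Lund and Tweedie \cite{LT96}. Guibourg,
Herv\'e and Ledoux \cite[Section 4.2]{GHL11} derive it for discrete
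Lindley walks by contraction in the metric $|\gamma^i-\gamma^j|$, and
theirs is the closest argument that we know. Our contribution is to
apply such an estimate directly to the difference between the actual
tail and the geometric one, so that it becomes the whole proof.

\subsection{Convention on the notation}
We write $x^+=\max\{x,0\}$, and $\mathbf{I}\{\cdot\}$ is an
indicator. As in \cite{Ab08}, a superscript $(k)$ refers to the $k$th
buffer, and a subscript $k$ to the first $k$ buffers together. Thus
$\mathcal{Q}^{(k)}(t)$ is the content of the $k$th buffer, and
$\mathcal{Q}_k=\mathcal{Q}^{(1)}+\ldots+\mathcal{Q}^{(k)}$ is the
$k$th cumulative content, with $\mathcal{Q}_0\equiv0$. Paths are
right-continuous.

\subsection{Description of the system}\label{sec1.3}
There are $\ell$ infinite buffers, initially empty. Units of length
one arrive according to a renewal process whose interarrival times
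are positive with mean $1/\lambda$. Each unit, independently of
everything else, joins the $k$th buffer with probability
$\pi^{(k)}>0$. Departure epochs are the points of an independent
Poisson process $D(t)$ of rate $\mu$, so almost surely none of them
is an arrival epoch. At a departure epoch $t$ up to $C$ units leave,
the buffers with smaller numbers being served first:
\begin{equation}\label{rule}
\mathcal{Q}^{(k)}(t)=\Big(\mathcal{Q}^{(k)}(t-)
-\big[C-\mathcal{Q}_{k-1}(t-)\big]
\mathbf{I}\{\mathcal{Q}_{k-1}(t)=0\}\Big)^+ .
\end{equation}
Here $C$ is a positive integer. This is the model of
\cite[Sections 1.3 and 5.1]{Ab08}.

Let $t_{k,1}<t_{k,2}<\ldots$ be the arrival epochs to the first $k$
buffers. The gaps between them consist of independent geometric
numbers of successive interarrival times. They are therefore
independent and identically distributed, with mean $1/\lambda_k$,
where $\lambda_k=\lambda(\pi^{(1)}+\ldots+\pi^{(k)})$. Let
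$\widehat B_k(s)$ be their Laplace--Stieltjes transform, and put
$\rho_k=\lambda_k/(C\mu)$. The assumption $\rho_\ell<1$ of
\cite{Ab08} implies $\rho_k<1$ for every $k$.

\subsection{Organization of the paper}
Section \ref{sec2} derives the recursion for the cumulative contents,
and Section \ref{sec3} proves the main result. These two sections
quote no result from the literature. Section \ref{sec4} and the
Appendix form a supplement on loss probabilities, which the main
result does not use. Section \ref{sec5} concludes the paper.

\section{The recursion for cumulative buffer contents}\label{sec2}

The next lemma is \cite[Lemma 2.1]{Ab08}, stated for one jump at a
time.

\begin{lem}\label{lem1}
At every departure epoch $t$ we have
$\mathcal{Q}_k(t)=(\mathcal{Q}_k(t-)-C)^+$.
\end{lem}

\begin{proof}
This is trivial for $k=0$. Assume it for $k-1$, and put
$a=\mathcal{Q}_{k-1}(t-)$, $b=\mathcal{Q}^{(k)}(t-)$. If $a>C$, then
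$\mathcal{Q}_{k-1}(t)=a-C>0$, and \eqref{rule} gives
$\mathcal{Q}_k(t)=a-C+b$. If $a\leq C$, then
$\mathcal{Q}_{k-1}(t)=0$, and \eqref{rule} gives
$\mathcal{Q}_k(t)=(b-C+a)^+$.
\end{proof}

Fix $k$, and put $X_j=\mathcal{Q}_k(t_{k,j}-)$ and
$V_j=C[D(t_{k,j+1})-D(t_{k,j})]$. By the lemma,
\begin{equation}\label{rec}
X_1=0,\qquad X_{j+1}=(X_j+1-V_j)^+ .
\end{equation}
Given the arrival epochs, the variables $V_j/C$ are independent and
Poisson, with means $\mu(t_{k,j+1}-t_{k,j})$. Hence the $V_j$ are
independent copies of a variable $V$ with
\begin{equation}\label{R}
R(z):=\mathbb{E}z^V=\widehat B_k(\mu-\mu z^C),\qquad
\mathbb{E}V=1/\rho_k .
\end{equation}
By \eqref{rec}, $V_j$ is independent of $X_j$.

\section{The distribution of cumulative buffer contents}\label{sec3}

\subsection{Main result}

\begin{thm}\label{main}
In the system of Section \ref{sec1.3}, let $\rho_k<1$. Then the
equation
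\begin{equation}\label{root}
z=\widehat B_k(\mu-\mu z^C)
\end{equation}
has exactly one root $\varsigma_k$ in $(0,1)$, and
\begin{equation}\label{geom}
\lim_{j\to\infty}\mathbb{P}\{\mathcal{Q}_k(t_{k,j}-)=m\}
=\varsigma_k^m(1-\varsigma_k),\qquad m=0,1,\ldots
\end{equation}
This distribution is stationary for the recursion in \eqref{rec}.
\end{thm}

\begin{proof}
As $z\uparrow1$, the ratio $(1-R(z))/(1-z)$ tends to $\mathbb{E}V>1$,
so $R(z)<z$ for all $z<1$ close to $1$. Since
$R(0)=\widehat B_k(\mu)>0$, equation \eqref{root} has a root in
$(0,1)$. Let $\varsigma$ be any such root, and fix
$z\in(\varsigma,1)$ with $\theta:=R(z)/z<1$.

For $m\geq1$ we have $X_{j+1}\geq m$ if and only if
$X_j\geq m-1+V_j$. We also have
$\varsigma^m=\mathbb{E}\varsigma^{m-1+V}$. Therefore the errors
$d_j(m)=\mathbb{P}\{X_j\geq m\}-\varsigma^m$ satisfy
\begin{equation}\label{err}
d_j(0)=0,\qquad d_{j+1}(m)=\mathbb{E}\,d_j(m-1+V)\quad(m\geq1).
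\end{equation}
We claim that
\begin{equation}\label{bound}
|d_j(m)|\leq\theta^{j-1}z^m\qquad(j\geq1,\ m\geq0).
\end{equation}
This is clear for $m=0$, and it holds for $j=1$ because $X_1=0$ and
$\varsigma<z$. If it holds for $j$, then for $m\geq1$
\[
|d_{j+1}(m)|\leq\theta^{j-1}\,\mathbb{E}z^{m-1+V}=\theta^{j}z^m ,
\]
and the claim is proved.

Thus $\mathbb{P}\{X_j\geq m\}\to\varsigma^m$, which gives
\eqref{geom}. The root is unique, since every root in $(0,1)$ has
been shown to equal $\lim_j\mathbb{P}\{X_j\geq1\}$. Finally, by
\eqref{err}, $d_j\equiv0$ implies $d_{j+1}\equiv0$, and this is
stationarity.
\end{proof}

\begin{rem}
If the recursion starts from $X_1=x$, then $|d_1(m)|\leq z^{m-x}$,
and \eqref{bound} holds with the extra factor $z^{-x}$. Conditioning
on $X_1$ then gives \eqref{geom} for every initial distribution, so
the stationary distribution is unique.
\end{rem}

\subsection{Particular case}
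For Poisson input $R(z)=\lambda_k/(\lambda_k+\mu-\mu z^C)$, and on
$(0,1)$ equation \eqref{root} becomes
$z+z^2+\ldots+z^C=\lambda_k/\mu$. If also $C=1$, then
$\varsigma_k=\rho_k$, and the choice $z=(1+\rho_k)/2$ in
\eqref{bound} gives $\theta=4\rho_k/(1+\rho_k)^2$.

\section{Loss probabilities for a large finite buffer}\label{sec4}

Let the units of the first $k$ classes now enter one common buffer
with $N\geq1$ places in all. A unit that finds the buffer full is
lost. This is the $GI/M^C/1/N$ queue of \cite[Section 6.1]{Ab08}. Let
$p_k$ be the limit, as $j\to\infty$, of the probability that the
$j$th unit is lost. The existence of this limit is proved below.

For $C=1$ the next theorem is the formula of Abramov \cite{Ab02}. For
$C>1$ it corrects \cite[Theorem 6.1]{Ab08}; see Remark \ref{rem2}.
The sequence $f_n$ in the proof and its asymptotics are due to
Tak\'acs \cite[pp.~18--23]{Ta67}, and its connection with losses goes
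back to Miyazawa \cite{Mi90}. We derive what is needed directly.

\begin{thm}\label{loss}
Let $\rho_k<1$, and put
$\kappa_k=1+C\mu\varsigma_k^{C-1}\widehat B_k'(\mu-\mu\varsigma_k^C)$.
Then $\kappa_k>0$ and, as $N\to\infty$ with the other parameters
fixed,
\begin{equation}\label{lossf}
p_k=\frac{(1-\rho_k)\kappa_k\varsigma_k^{N}}
{1-\rho_k-\rho_k\kappa_k\varsigma_k^{N}}
+o\big(\varsigma_k^{2N}\big).
\end{equation}
\end{thm}

\begin{proof}
We omit the index $k$ and put $r_i=\mathbb{P}\{V=i\}$. The function
\[
G(w)=\frac{R(w)-\varsigma}{w-\varsigma}
=\sum_{i\geq1}r_i\big(w^{i-1}+w^{i-2}\varsigma+\ldots
+\varsigma^{i-1}\big)
\]
has nonnegative coefficients, and $G(1)=1$. Its coefficient of $w$ is
positive, because $\mathbb{E}V>1$ forces $r_i>0$ for some $i\geq2$.
Moreover,
\[
1-\kappa=R'(\varsigma)=G(\varsigma)<1,\qquad
G'(1)=\frac{1-\rho}{\rho(1-\varsigma)}.
\]
Write $1/(1-G(w))=\sum_n v_nw^n$ for $|w|<1$, so that $v_n\geq0$ and
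$v_0>0$. Since $R(w)-w=(\varsigma-w)(1-G(w))$, we may define $f_n$,
for $w$ near $0$, by
\[
F(w)=\sum_{n\geq0}f_nw^n=\frac{R(w)}{R(w)-w}
=1+\frac{w}{(\varsigma-w)(1-G(w))}.
\]
The identity $wF=(F-1)R$ gives $f_0=1$ and
$f_n=\sum_{i=0}^nr_if_{n+1-i}$. The last expression for $F$ gives
\begin{equation}\label{fN}
0<f_N=\sum_{i=0}^{N-1}v_i\varsigma^{i-N}
=\frac{\varsigma^{-N}}{\kappa}-\sum_{i\geq0}v_{N+i}\varsigma^i .
\end{equation}

The contents $Y_j$ seen by arrivals satisfy
$Y_{j+1}=(\min\{Y_j+1,N\}-V_j)^+$. Hence
\[
\mathbb{P}\{Y_{j+1}\geq m\}
=\sum_{i=0}^{N-m}r_i\,\mathbb{P}\{Y_j\geq m-1+i\},
\qquad 1\leq m\leq N .
\]
The sequence $f_{N-m}/f_N$ is preserved by this relation and equals
$1$ at $m=0$. So the induction that proved \eqref{bound} gives
\[
\big|\mathbb{P}\{Y_j\geq m\}-f_{N-m}/f_N\big|\leq K\theta^{j-1}z^m,
\qquad 0\leq m\leq N,
\]
where $K$ is any constant for which this holds at $j=1$. Taking $m=N$
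we obtain $p=1/f_N$.

By the Appendix, $v_n\to1/G'(1)$. The last sum in \eqref{fN}
therefore tends to $\rho/(1-\rho)$, and
$1/p=\varsigma^{-N}/\kappa-\rho/(1-\rho)+o(1)$. This is
\eqref{lossf}.
\end{proof}

\begin{rem}\label{rem2}
The formula printed in \cite[Theorem 6.1]{Ab08} has the leading term
\[
\frac{1+C\mu\widehat B_k'(\mu-\mu\varsigma_k^C)}
{1+\varsigma_k+\ldots+\varsigma_k^{C-1}}\,\varsigma_k^{N},
\]
and it cannot hold in general. For Poisson input with $C=4$, $\mu=1$
and $\lambda_k=15/16$ we have $\varsigma_k=1/2$ and
$\widehat B_k'(15/16)=-4/15$. The numerator is then $-1/15$, which
would make $p_k$ negative for large $N$. In this example
$\kappa_k=13/15$.
\end{rem}

\begin{rem}
The same theorem of \cite{Ab08} bounds the loss probability for
separate buffers of capacities $N^{(i)}$ by $p_1+\ldots+p_k$, where
$p_i$ is computed for a cumulative capacity $N_i$. If
$N_i=N^{(1)}+\ldots+N^{(i)}$, as in \cite[Section 3.3]{Ab08b}, this
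bound can fail. Take $C=1$, two Poisson classes each of rate $\mu/4$,
$N^{(1)}=2n$ and $N^{(2)}=n$. Then $p_1+p_2=O(8^{-n})$. But the
second buffer always holds at least as much as it would without the
first class, so its loss probability is at least $\frac34\,4^{-n}$.

Theorem \ref{main} gives a valid bound when $\rho_k<1$. Lemma
\ref{lem1} also holds for finite buffers, so rejecting units can only
decrease $\mathcal{Q}_k$. A full $k$th buffer requires
$\mathcal{Q}_k\geq N^{(k)}$. Hence the upper limit of the probability
that this buffer is full just before $t_{k,j}$ is at most
$\varsigma_k^{N^{(k)}}$.
\end{rem}

\section{Concluding remarks}\label{sec5}

The proof of Theorem \ref{main} uses only the recursion \eqref{rec}
and the facts that $V$ is a nonnegative integer variable with
$\mathbb{P}\{V=0\}>0$ and $\mathbb{E}V>1$. It therefore applies
equally to independent, identically distributed service batch sizes,
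with the corresponding function $R$. Independence of the $V_j$ is
essential to the argument. We have not treated the stability theorem
for general stationary input or the heavy load asymptotics
\cite[Theorems 2.2 and 6.2]{Ab08}.

\section*{APPENDIX: The limit of $v_n$}

The relation $v_n\to1/G'(1)$ is a case of the renewal theorem of
Erd\H{o}s, Feller and Pollard \cite{EFP49}. For completeness we
recall a standard analytic proof.

Write $G(w)=\sum_n g_nw^n$, $h_n=\sum_{i>n}g_i$ and
$H(w)=\sum_nh_nw^n$. Then $(1-w)H(w)=1-G(w)$ and
$H(1)=G'(1)\in(0,\infty)$. Since $g_1>0$, we have
$\operatorname{Re}G(w)<1$ for $|w|\leq1$, $w\neq1$. So $H$ is
continuous and has no zero in the closed unit disc, and $1/H$ is
bounded there. The Taylor coefficients of $1/H$ are $v_n-v_{n-1}$,
where $v_n=0$ for $n<0$. By Parseval's identity they tend to $0$.

Next, $H/(1-G)=1/(1-w)$ gives $\sum_ih_iv_{n-i}=1$ for all $n\geq0$.
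In particular $0\leq v_n\leq1/h_0$. By dominated convergence,
\[
1-v_nH(1)=\sum_{i\geq0}h_i(v_{n-i}-v_n)\to0 .
\]

\end{document}
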